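\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\dx}{{\Delta x}}
\newcommand{\Man}[1]{\mathbf M^{#1}}
\newcommand{\BL}{\mathbf{BCL}}
\newcommand{\Um}{\mathbf U}
\newcommand{\ub}{\overline u}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\co}{co}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{pro}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[theo]{\bf Remark}

\begin{document}

\title{Semi-Lagrangian approximation on flat stratified domains:\\
a corrected convergence theorem with a direct proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cacace and Camilli proposed a semi-Lagrangian scheme for discounted control problems with normal controllability on flat stratified domains, and derived its convergence from the comparison principle for stratified viscosity solutions. We give an elementary proof, based on discrete trajectories, which needs no viscosity theory and no induction on the strata. We also show that their theorem is false as printed: its proof identifies two tangential Hamiltonians which may differ. For adapted meshes with $h\to0$ and $\dx/h\to0$, we prove locally uniform convergence to the value function under a hypothesis weaker than that identity. If the scheme minimizes over the convexified data, the same proof works with no added hypothesis.
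\end{abstract}

\section{Introduction}
In a control problem on a stratified domain, $\R^N$ is partitioned into submanifolds, each carrying its own dynamics and cost. The study of these problems goes back to Bressan and Hong \cite{BH}. Barles and Chasseigne \cite{BC,BCbook} characterized the value function $\Um$ as the unique \emph{stratified solution} of a Hamilton-Jacobi equation.

Cacace and Camilli \cite{CC} introduced a semi-Lagrangian scheme for flat stratifications, with time step $h$ and mesh size $\dx$. Their main result \cite[Theorem 3.4]{CC} asserts convergence to $\Um$ as $h\to0$ and $\dx/h\to0$. The proof checks consistency with the global equation and with tangential equations, applies the Barles-Souganidis theorem \cite{BS}, and concludes by the comparison principle of \cite{BC,BCbook}. Most of the difficulty lies in that principle, whose proof combines two regularizations of subsolutions, optimality principles for sub- and supersolutions, and an induction on the codimension. Jerhaoui and Zidani \cite{JZ} prove another comparison principle, for finite horizon problems, together with a convergence result for monotone schemes. For related schemes on networks, see \cite{CFS,CFF}.

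In this paper we compare the discrete solution directly with the cost of trajectories. A linear interpolant lies between its smallest and largest vertex values, so interpolation can be replaced by a move to a vertex, of length at most $\dx=o(h)$. Moving to the smallest values produces a trajectory and gives the lower bound. Moving to the largest values lets us follow a given trajectory and gives the upper bound. All strata are handled at once, by differentiating a Lipschitz function of time. The proof uses only basic real and convex analysis.

The statement has to be corrected first. The last step of the proof in \cite{CC} equates the Hamiltonian $H^{k,j}$ of a stratum with the tangential Hamiltonian $H^k$, which also involves convex combinations of the neighbouring dynamics. This identity does not follow from the assumptions, and \emph{without an additional hypothesis the theorem is false}. Under the standing assumptions of \cite{CC}, and with the same conditions on $h$ and $\dx$, Theorem \ref{thm:main} gives locally uniform convergence to $\Um$ in two cases:
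\begin{itemize}
\item[(a)] for the scheme of \cite[Theorem 3.4]{CC}, under a hypothesis [T] which is implied by $H^k=H^{k,j}$ and also holds for all isotropic data;
\item[(b)] for the convexified scheme of \cite[Remark 3.5]{CC}, with no further hypothesis.
\end{itemize}

Several ingredients are borrowed. Proving convergence through trajectories is a classical strategy \cite{CDI,KD}, and our lower bound is the usual compactness argument for differential inclusions \cite{AC}. The use of normal controllability to compute a half-relaxed limit along a stratum, and its combination with a tangential sup-convolution to gain Lipschitz continuity, come from \cite{BBC2,BC}. The data of our counterexample are essentially those of Barles, Briani and Chasseigne \cite[Section 5]{BBC1}. Our contribution is to carry out the argument on the scheme itself, which removes the comparison principle, and to detect and repair the failure of convergence.

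Section \ref{sec:cont} presents the control problem. Section \ref{sec:scheme} contains the scheme and the convergence proof, and Section \ref{sec:example} the counterexample.

\section{Control problems on stratified domains}\label{sec:cont}
\begin{defi}\label{def:strat}
A flat stratification is a partition of $\R^N$ into finitely many connected sets $S$, called strata, such that
\begin{itemize}
\item[(i)] each $S$ is relatively open in an affine subspace, whose direction is denoted by $V_S$;
\item[(ii)] if $S\ne S'$ and $S\cap\overline{S'}\neq\emptyset$, then $S\subset\overline{S'}$ and $\dim S<\dim S'$.
\end{itemize}
\end{defi}
Let $\Man k$ be the union of the strata of dimension $k$. Near each of its points, such a stratum coincides with its affine hull and with $\overline{\Man k}$.

Each stratum has a nonempty control set $A^S$, and we regard these sets as disjoint. A control $a\in A^S$ determines at every $x\in\R^N$ a triple
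\[
f(x,a)=\big(b(x,a),c(a),\ell(x,a)\big)\in\R^N\times\R\times\R,
\]
made of a velocity, a discount factor and a running cost. Here $c$ is constant on $A^S$, and $b(x,a)\in V_S$ if $x\in S$. We set
\[
A(x)=\bigcup_{S:\,x\in\overline S}A^S,\qquad F(x)=\{f(x,a):a\in A(x)\},\qquad \BL(x)=\co F(x).
\]
By (ii), $A(x)$ depends only on the stratum containing $x$. The following assumptions are in force throughout.
\begin{itemize}
\item[{[A1]}] There are constants with $|b|,|\ell|\le M$ and $0<\bar c\le c\le M$.
\item[{[A2]}] On bounded sets, $b(\cdot,a)$ is Lipschitz and $\ell(\cdot,a)$ is uniformly continuous, uniformly in $a$.
\item[{[A3]}] The sets $\{f(x,a):a\in A^S\}$ are compact and convex.
\item[{[A4]}] There is $\delta>0$ with the following property. If $x\in S\subset\Man k$ with $k<N$, and $y\notin\Man k$ is close enough to $x$, then every $q\in V_S^\perp$ with $|q|<\delta$ is the velocity of an element of $\BL(y)$.
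\end{itemize}
The map $\BL$ has compact convex values. It is upper semicontinuous, because $A(y)\subset A(x)$ for $y$ near $x$. A \emph{trajectory from $x$} is a Lipschitz map $(X,C,L)$ on $[0,\infty)$ which starts at $(x,0,0)$ and satisfies $(\dot X,\dot C,\dot L)\in\BL(X)$ a.e. The value function is
\[
\Um(x)=\inf\Big\{\int_0^\infty e^{-C(t)}\dot L(t)\dd t:\ (X,C,L)\text{ is a trajectory from }x\Big\}.
\]

\begin{rem}
This is the setting of \cite[Section 3]{CC}, and [A4] is hypothesis [H3] of that paper. We have made three conventions explicit. Condition (ii) is imposed on connected strata, as in \cite{BH} and in the examples of \cite{CC}. The modulus of $\ell$ is uniform in the control, as in \cite[(3.11)]{CC}. The cost involves $\dot L$, where \cite{CC} prints $L$.
\end{rem}

Let $H(x,r,p)$ be the supremum of $-b\cdot p+cr-\ell$ over $(b,c,\ell)\in\BL(x)$. For $x\in S\subset\Man k$, let $H^k(x,r,p)$ be the same supremum restricted to $b\in V_S$. A stratified solution is a viscosity solution of $H(x,u,Du)=0$ whose restriction to each $\Man k$ is a viscosity subsolution of $H^k(x,u,Du)=0$. Under the assumptions above, $\Um$ is the unique bounded stratified solution (see \cite{BCbook}, as quoted in \cite[Theorem 2.3 and Section 3]{CC}). This fact only gives the limit its second name, and no proof below uses it.

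We now state the additional hypothesis. A control \emph{slides on $S$} if it belongs to $A(y)$ and satisfies $b(y,a)\in V_S$ for every $y\in S$.
\begin{itemize}
\item[{[T]}] For every stratum $S\subset\Man k$ and all $x\in S$, $r\in\R$, $p\in\R^N$,
\[
H^k(x,r,p)=\sup\big\{-b(x,a)\cdot p+c(a)r-\ell(x,a):\ a\text{ slides on }S\big\}.
\]
\end{itemize}

\begin{rem}\label{rem:T}
The inequality $\ge$ in [T] always holds. The Hamiltonian $H^{k,j}$ of \cite{CC} is the supremum over $a\in A^S$ only, and all these controls slide on $S$. Hence the identity $H^k=H^{k,j}$ implies [T].

Hypothesis [T] also holds for isotropic data, where $A^S$ is the closed unit ball of $V_S$, $b(x,a)=s^S(x)a$ with $s^S$ scalar, and $\ell(x,a)=\ell^S(x)$. Indeed, let $x\in S\subset\overline{S'}$. The orthogonal projection of $a\in A^{S'}$ on $V_S\subset V_{S'}$ is a control in $A^{S'}$ which slides on $S$. A convex combination with velocity in $V_S$ is unchanged when all its controls are projected. Up to convexification of the control sets, the numerical tests of \cite{CC} use data of this form.
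\end{rem}

\section{The semi-Lagrangian scheme and its convergence}\label{sec:scheme}
Take a triangulation of $\R^N$ by simplices of diameter at most $\dx$, with vertices $x_\sigma$ and nodal basis functions $\beta_\sigma$. As in \cite{CC}, it is \emph{adapted}: if $y\in\Man k$ and $\beta_\sigma(y)>0$, then $x_\sigma\in\overline{\Man k}$. For $0<h\le1/M$, we seek a bounded function $u=\sum_\sigma u(x_\sigma)\beta_\sigma$ such that
\begin{equation}\label{scheme}
u(x_\sigma)=\min_{(b,c,\ell)\in G(x_\sigma)}\big\{(1-ch)\,u(x_\sigma+hb)+h\ell\big\}\qquad\text{for every }\sigma .
\end{equation}
The choice $G=F$ gives the scheme \cite[(3.3)]{CC}, and $G=\BL$ gives the scheme of \cite[Remark 3.5]{CC}. The two cases of the introduction are
\[
\text{(a)}\quad G=F\text{ and [T] holds};\qquad\qquad\text{(b)}\quad G=\BL .
\]
The right-hand side of \eqref{scheme} is a contraction for the sup norm, with factor $1-\bar ch$, and it preserves the ball of radius $R=M/\bar c$. So there is a unique bounded solution $u_{h,\dx}$, and $|u_{h,\dx}|\le R$.

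We first record which controls the scheme has at its disposal.

\begin{pro}\label{pro:local}
Let $x_0$ belong to the stratum $S_0$, and put $V=V_{S_0}$. There is an open ball $B$ centred at $x_0$ with the following properties.
\begin{itemize}
\item[(P1)] Two points of $B$ whose difference is in $V$ lie in the same stratum.
\item[(P2)] If $V\ne\R^N$ and $y\in B$, every $q\in V^\perp$ with $|q|<\delta$ is the velocity of an element of $F(y)$.
\item[(P3)] In cases (a) and (b), there are $\Lambda>0$ and a continuous nondecreasing modulus $\omega$ for which the following holds. Let $S$ be a stratum, $x\in S\cap B$ and $(b,c,\ell)\in\BL(x)$ with $b\in V_S$. Then $G$ has selections $g_i=(b_i,c_i,\ell_i)$, $i\ge0$, on $S\cap B$, with velocities in $V_S$, such that
\[
|b_i(\xi)-b_i(x)|\le\Lambda|\xi-x|,\qquad |g_i(\xi)-g_i(x)|\le\omega(|\xi-x|),
\]
and $\frac1m\sum_{i<m}g_i(x)\to(b,c,\ell')$ as $m\to\infty$, for some $\ell'\le\ell$.
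\end{itemize}
\end{pro}
\begin{proof}
Choose $B$ so small that [A4] applies in it (if $V\neq\R^N$) and that every stratum $S$ meeting $B$ has $x_0$ in its closure. Then $S_0\subset\overline S$, so $V\subset V_S$. The strata therefore cut each convex set $(y+V)\cap B$ into relatively open pieces, and connectedness gives (P1).

Every $y\in B$ is a limit of points $y'\in B$ of a single $N$-dimensional stratum $S$. At these points $\BL(y')=\{f(y',a):a\in A^S\}$ by [A3]. Thus (P2) follows from [A4], [A2] and the compactness of $F(y)$.

For (P3) in case (a), let $E=\{f(x,a):a\text{ slides on }S\}$. The set $\overline{\co}\,E+\{(0,0)\}\times[0,\infty)$ is a closed convex epigraph, so it is the intersection of the nonvertical half-spaces containing it. By [T], all these half-spaces contain $(b,c,\ell)$. Hence $\zeta=(b,c,\ell')\in\overline{\co}\,E$ for some $\ell'\le\ell$. Choose successively $\zeta_m=f(x,a_m)$, with $a_m$ sliding on $S$, so that $(\zeta_m-\zeta)\cdot\sum_{i<m}(\zeta_i-\zeta)\le1$. Then $|\sum_{i<m}(\zeta_i-\zeta)|^2=O(m)$, and $g_i=f(\cdot,a_i)$ has the required properties by [A2].

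In case (b), write $(b,c,\ell)$ as a convex combination $\sum_j\mu_jf(x,a_j)$ with $a_j\in A(x)$. For $\xi\in S\cap B$, the triple $\sum_j\mu_jf(\xi,a_j)$ is in $\BL(\xi)$. Its velocity has a component $q\in V_S^\perp\subset V^\perp$ of size $O(|\xi-x|)$. If $q\ne0$, use (P2) to mix in a triple of velocity $-\delta q/(2|q|)$, with weight $2|q|/(\delta+2|q|)$. This cancels $q$ and changes the triple by $O(|\xi-x|)$, with constants depending only on $B$ and the data. Let $g_i(\xi)$ be the result, for every $i$.
\end{proof}

From now on, $u_n$ denotes the solution of \eqref{scheme} along a sequence of parameters with $h\to0$ and $\dx/h\to0$. We omit the index $n$ from $h$ and $\dx$. Given $\xi\in\R^N$, let $\xi^-$ minimize and $\xi^+$ maximize $u_n$ among the vertices $x_\sigma$ with $\beta_\sigma(\xi)>0$. Then
\[
u_n(\xi^-)\le u_n(\xi)\le u_n(\xi^+),\qquad|\xi^\pm-\xi|\le\dx .
\]
An \emph{upper chain} is a sequence $\xi_{i+1}=\xi_i^++hb_i$, where the triples $(b_i,c_i,\ell_i)\in G(\xi_i^+)$ are arbitrary. By \eqref{scheme}, it satisfies
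\begin{equation}\label{chain}
u_n(\xi_i)\le(1-c_ih)\,u_n(\xi_{i+1})+h\ell_i .
\end{equation}
A \emph{lower chain} is a sequence $\xi_{i+1}=\xi_i^-+hb_i$, where $(b_i,c_i,\ell_i)$ attains the minimum in \eqref{scheme} at $\xi_i^-$. It satisfies the reverse inequality. Lower chains give the first half of the theorem, for either choice of $G$ and without [T].

\begin{pro}\label{pro:lower}
If $x_n\to x$, then $\liminf_n u_n(x_n)\ge\Um(x)$.
\end{pro}
\begin{proof}
Pass to a subsequence realizing the lower limit, and take a lower chain from $x_n$. Let $Z_n=(X_n,C_n,L_n)$ start at $(x_n,0,0)$ and have derivative $(b_i,c_i,\ell_i)$ on $(ih,(i+1)h)$. Iterating the reverse of \eqref{chain} gives
\begin{equation}\label{lower}
u_n(x_n)\ge\int_0^\infty D_n(t)\dot L_n(t)\dd t,\qquad D_n(t)=\prod_{i<\lfloor t/h\rfloor}(1-c_ih).
\end{equation}
Along a further subsequence, $Z_n\to Z=(X,C,L)$ locally uniformly and $\dot Z_n\to\dot Z$ weakly-$*$ in $L^\infty$.

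We have $|X_n(ih)-\xi_i^-|\le(i+1)\dx$, which tends to $0$ uniformly for bounded $ih$. Fix $t$ and $\varepsilon>0$. By upper semicontinuity, for small $\tau$ and large $n$, the values of $\dot Z_n$ on $[t,t+\tau]$ lie in the closed $\varepsilon$-neighbourhood of $\BL(X(t))$. This set is convex, so it contains $(Z(t+\tau)-Z(t))/\tau$. Hence $Z$ is a trajectory from $x$.

Finally, $D_n\to e^{-C}$ pointwise and $0\le D_n(t)\le e^{1-\bar ct}$, so the convergence holds in $L^1$. The integral in \eqref{lower} thus tends to the cost of $Z$, which is at least $\Um(x)$.
\end{proof}

For the other half, set
\[
\ub(x)=\limsup_{n\to\infty,\ y\to x}u_n(y),\qquad K=2M(R+1)/\delta .
\]
The function $\ub$ is upper semicontinuous and $|\ub|\le R$. We need two upper chains, one normal to $V$ and one inside a stratum.

\begin{pro}\label{pro:moves}
Assume (a) or (b), and let $B,V,\Lambda,\omega$ be as in Proposition \ref{pro:local}.
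\begin{itemize}
\item[(i)] Let $y,z\in B$ with $z-y\in V^\perp$, and let $y_n\to y$. There are $z_n\in z+V$ with $z_n\to z$ and $u_n(y_n)\le u_n(z_n)+K|z-y|+o(1)$. In particular, $\ub(y)\le\ub(z)+K|z-y|$.
\item[(ii)] Let $x\in S\cap B$, let $(b,c,\ell)\in\BL(x)$ with $b\in V_S$, and let $y=x+v\in B$ with $v\in V$. There are points $z_\tau$ such that, as $\tau\to0^+$,
\begin{gather*}
|z_\tau-y-\tau b|\le\Lambda\tau|v|+o(\tau),\\
\ub(y)\le(1-c\tau)\,\ub(z_\tau)+\tau\ell+(R+1)\tau\,\omega(|v|)+o(\tau).
\end{gather*}
\end{itemize}
\end{pro}
\begin{proof}
(i) If $V=\R^N$, take $z_n=y_n$. Otherwise let $\pi$ be the orthogonal projection on $V^\perp$, and put
\[
m=\lfloor2|z-y_n|/(\delta h)\rfloor+1,\qquad p_i=y_n+\tfrac im(z-y_n).
\]
Start from $\xi_0=y_n$ and set $\xi_{i+1}=\xi_i^++hb_i$ with $hb_i=\pi(p_{i+1}-\xi_i^+)$, for $i<m$. By induction,
\[
\xi_i-p_i\in V,\qquad|\xi_i-p_i|\le i\dx+\tfrac im|y-y_n|,\qquad h|b_i|\le\delta h/2+\dx .
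\]
Since $m\dx\to0$, for large $n$ we have $\xi_i^+\in B$ and $|b_i|<\delta$. By (P2), this is an upper chain. By \eqref{chain}, the point $z_n=\xi_m$ satisfies $u_n(y_n)\le u_n(z_n)+mhM(R+1)$, and $mh\to2|z-y|/\delta$.

(ii) Along a subsequence, take $y_n\to y$ with $u_n(y_n)\to\ub(y)$. By (i) with $z=y$, we may assume $y_n\in y+V$. By (P1), $y$ and $y_n$ lie in $S$ for large $n$. Let $k=\dim S$, fix a small $\tau$, and run $m=\lfloor\tau/h\rfloor$ steps of the upper chain from $y_n$ with the triples $g_i(\xi_i^+)$ of (P3).

This chain is well defined. Indeed, it stays within $M\tau+o(1)$ of $y$, in a region of $B$ where $S$, $y+V_S$ and $\overline{\Man k}$ coincide. If $\xi_i\in S$, then $\xi_i^+\in S$ because the mesh is adapted, and $\xi_{i+1}\in S$ because the velocity is in $V_S$. Iterating \eqref{chain} gives
\[
u_n(y_n)\le\Big(1-h\sum_{i<m}c_i(\xi_i^+)\Big)u_n(\xi_m)+h\sum_{i<m}\ell_i(\xi_i^+)+O(\tau^2),
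\]
uniformly in $n$. Let $z_\tau$ be a limit point of $\xi_m$ as $n\to\infty$. Since $|\xi_i^+-x|\le|v|+M\tau+o(1)$ and $m\dx\to0$, (P3) yields $|z_\tau-y-\tau b|\le\Lambda\tau(|v|+M\tau)$ and
\[
\ub(y)\le(1-c\tau)\,\ub(z_\tau)+\tau\ell+(R+1)\tau\,\omega(|v|+M\tau)+O(\tau^2).\qedhere
\]
\end{proof}

\begin{theo}\label{thm:main}
Assume [A1]--[A4] and that the triangulations are adapted. Suppose either that $G=F$ and [T] holds, or that $G=\BL$. If $h\to0$ and $\dx/h\to0$, the solutions $u_{h,\dx}$ of \eqref{scheme} converge to $\Um$ locally uniformly in $\R^N$.
\end{theo}
\begin{proof}
We claim that, along any trajectory $(X,C,L)$, the function
\begin{equation}\label{monotone}
t\longmapsto e^{-C(t)}\ub(X(t))+\int_0^te^{-C(s)}\dot L(s)\dd s
\end{equation}
is nondecreasing. Comparing $t=0$ with $t\to\infty$ then gives $\ub\le\Um$. With Proposition \ref{pro:lower}, it follows that $u_n(x_n)\to\Um(x)$ whenever $x_n\to x$. This implies that $\Um$ is continuous and that the convergence is locally uniform.

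It suffices to prove the claim near each time $t_0$. Let $B=B(x_0,2\rho)$, $V$, $\Lambda$ and $\omega$ be given by Proposition \ref{pro:local} at $x_0=X(t_0)$. Let $I$ be a compact interval, a neighbourhood of $t_0$ in $[0,\infty)$, on which $|X-x_0|<\rho$. For $\lambda>0$ and $t\in I$, put $\kappa(t)=\lambda e^{-\Lambda t}$ and
\[
w(t)=\max_{v\in V,\ |v|\le\rho}\big\{\ub(X(t)+v)-\kappa(t)|v|\big\}.
\]
Every maximizer satisfies $|v|\le\eta:=2R/\min_I\kappa$. As $\lambda\to\infty$, we have $\eta\to0$, and $w(t)\to\ub(X(t))$ by upper semicontinuity. Fix $\lambda$ with $\eta\le\rho/2$.

Let $s\in I$, $v\in V$ and $d\in\R^N$, with $|v|,|d|\le\rho/2$. Removing the $V^\perp$ component of $d$ by Proposition \ref{pro:moves}(i), we get
\begin{equation}\label{key}
\ub(X(s)+v+d)\le w(s)+\kappa(s)(|v|+|d|)+K|d| .
\end{equation}
Taking for $v$ a maximizer at a nearby time $t$, and $d=X(t)-X(s)$, shows that $w$ is Lipschitz on $I$.

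For a.e.\ $t\in I$, the function $w$ is differentiable, $(b,c,\ell):=(\dot X,\dot C,\dot L)(t)$ belongs to $\BL(X(t))$, and $b\in V_S$, where $S$ is the stratum of $X(t)$. The last property holds because each set $X^{-1}(S)$ has at most countably many isolated points, and difference quotients of $X$ within this set lie in $V_S$.

Fix such a $t$ in the interior of $I$ and a maximizer $v$, and apply Proposition \ref{pro:moves}(ii) with $x=X(t)$. Then $z_\tau=X(t+\tau)+v+d$ with $|d|\le\Lambda\tau|v|+o(\tau)$. Since $\kappa(t+\tau)(1+\Lambda\tau)\le\kappa(t)$, inequality \eqref{key} gives
\[
\ub(z_\tau)\le w(t+\tau)+\kappa(t)|v|+K\Lambda\eta\tau+o(\tau).
\]
Insert this in the second inequality of Proposition \ref{pro:moves}(ii), whose left-hand side is $w(t)+\kappa(t)|v|$. We obtain
\[
w(t)\le(1-c\tau)\,w(t+\tau)+\tau(\ell+\varepsilon)+o(\tau),\qquad\varepsilon:=K\Lambda\eta+(R+1)\omega(\eta).
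\]
Hence $\dot w-\dot Cw+\dot L+\varepsilon\ge0$ a.e., so $e^{-C(t)}w(t)+\int_0^te^{-C}(\dot L+\varepsilon)\dd s$ is nondecreasing on $I$. Letting $\lambda\to\infty$ shows that \eqref{monotone} is nondecreasing on $I$.
\end{proof}

\section{A counterexample}\label{sec:example}
We show that [T] cannot be deleted when $G=F$. The obstruction is a singular strategy in the sense of \cite{BBC1}: a trajectory rests on an interface by balancing two velocities which point away from it.

Stratify $\R$ by $(0,\infty)$, $(-\infty,0)$ and $\{0\}$. Put $c\equiv1$ and $\gamma(x)=\min(|x|,1)$, and take the following data.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Stratum & Controls & Velocity & Running cost\\
\hline
$(0,\infty)$ & $a\in[-1,1]$ & $a$ & $1-a+\gamma(x)$\\
$(-\infty,0)$ & $a\in[-1,1]$ & $a$ & $1+a+\gamma(x)$\\
$\{0\}$ & a single control & $0$ & $1$\\
\hline
\end{tabular}
\end{center}
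Assumptions [A1]--[A4] hold with $\delta=1$, and so do all the assumptions stated in \cite{CC}. Any mesh having $0$ as a vertex is adapted.

\begin{pro}\label{pro:example}
For these data $\Um(0)=0$, whereas the solutions of \eqref{scheme} with $G=F$ satisfy $\liminf u_{h,\dx}(0)\ge1-e^{-1}$ as $h\to0$ and $\dx/h\to0$.
\end{pro}
\begin{proof}
The set $F(0)$ contains $(1,1,0)$ and $(-1,1,0)$, so $(0,1,0)\in\BL(0)$. Resting at the origin is therefore free. As all costs are nonnegative, $\Um(0)=0$.

On the other hand, the table shows that every $(b,1,\ell)\in F(y)$ satisfies
\[
h\ell\ge h(1+\gamma(y))+|y|-|y+hb| .
\]
Along a lower chain from $0$ we thus have
\[
h\ell_i\ge h(1+\gamma(\xi_i^-))+|\xi_i|-|\xi_{i+1}|-\dx .
\]
Sum these inequalities over any bounded time interval and pass to the limit. The trajectory constructed in the proof of Proposition \ref{pro:lower} then satisfies $\dot L\ge1+\gamma(X)-\frac{\mathrm d}{\mathrm dt}|X|$ a.e. Integrating by parts and using $|X(t)|\le t$, we conclude that
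\[
\liminf_nu_n(0)\ge\int_0^\infty e^{-t}\big(1+\gamma(X)-|X|\big)\dd t\ge1-\int_1^\infty e^{-t}(t-1)\dd t=1-e^{-1}.\qedhere
\]
\end{proof}

\begin{rem}
Here $H^0(0,r,p)=r$, while the Hamiltonian of the stratum $\{0\}$ is $r-1$. Every stratified solution satisfies $u(0)\le0$, so the scheme converges to none, contrary to \cite[Theorem 3.4]{CC}. By Theorem \ref{thm:main}, replacing $F$ with $\BL$ restores convergence. In general, this replacement affects only the vertices outside $\Man N$. We do not claim that [T] is necessary for convergence in each individual problem.
\end{rem}

\end{document}
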